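# Pattern formation in maximum entropy inference of reaction-diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy principle can be used to correct a reaction-diffusion model so that it matches two measured density profiles. We ask whether the result can contain a spatial pattern that is present in neither the prior nor the data. We consider one species on the $d$-dimensional torus, with an unlimited reservoir and smooth positive data. For constant synthesis and a degradation rate per particle of power-law or Hill type with exponent $n$, the answer is sharp. If $0<n\le1$, the problem has a hidden convexity, and the inferred model is unique for all data and all horizons. If $n>1$, there are uniform data for which every optimal model is patterned once the horizon $T$ is short. For rates of power growth in which degradation dominates, we also show that the minimal cost, divided by $\log(1/T)$, converges to an explicitly weighted total variation. When the degradation exponent $k$ exceeds $1+2/d$, the weight of lost mass is $1/(k-2/d)$ instead of $1$, and that mass is removed at densities $T^{-1/(k-2/d)+o(1)}$.

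## Introduction

Reaction-diffusion systems are often observed only at a few instants, and their evolution in between has to be inferred. The spatial structure of the inferred evolution is usually the feature of interest, since it suggests where a morphogen is produced or where a population declines. It is therefore important to know when such structure comes from the data and when it comes from the method.

Movilla Miangolarra, Eldesoukey, Movilla Miangolarra and Georgiou [1] proposed to select the evolution that minimizes a relative entropy with respect to a nonlinear prior. Their construction extends Schrödinger bridges with killing or branching [2,3], which are convex problems, to particles whose rates depend on the local density. They derived a forward-backward system for the optimizer and noted that, for lack of convexity, its solutions are not guaranteed to be unique or optimal. Later work has treated bridges with density-dependent running costs and conserved mass [4].

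Closely related functionals govern large fluctuations of reacting particles [5,6], and optimal fluctuations are known to break translation symmetry in other settings. Examples are traveling waves under a current constraint [7,8] and the nucleation of walls in bistable equations with additive noise [9,10]. Very fast extinction under nonlinear kinetics has recently been studied for well-mixed systems [11]. For classical bridges, the short-time limit is quadratic optimal transport [12,13], while a small-noise limit with linear branching is obtained in [3].

Here we ask whether the inference of [1] can produce a pattern from a homogeneous prior and uniform data. A single species has no Turing instability, and the principle is meant to add as little as possible to what is known. Nevertheless, patterns do appear, without bistability or an imposed current. For constant synthesis and power-law or Hill degradation, they occur for some data exactly when the exponent exceeds one. Otherwise the inference is unique for arbitrary smooth positive data. We then determine the short-time cost for rates of power growth with dominant degradation, and find a second threshold beyond which the inferred density becomes unbounded as $T\to0$. The proofs are given in the Appendices.

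## Mathematical model

Consider the prior

$$\partial_tc=\tfrac12\Delta c-\mathcal D(c)c+\mathcal A(c)$$

on $\mathcal X=\mathbb R^d/\mathbb Z^d$, $d\ge1$. A constant diffusion coefficient has been absorbed into the unit of time. We work in the large-reservoir regime of [1], where the mass of the reservoir is constant and is absorbed into $\mathcal A$.

Throughout, $\mathcal A$ and $\mathcal D$ are continuous on $[0,\infty)$, smooth and positive on $(0,\infty)$, and

$$\mathcal D(c)\asymp c^k,\quad \mathcal A(c)\asymp c^m\quad\text{for }c\ge1,\qquad k\ge0,\quad 0\le m<k+1. \tag{1}$$

Here $\asymp$ means that the ratio stays between two positive constants. The data $p_0$ and $p_1$, observed at times $0$ and $T$, are smooth and positive.

In [1], the prior is modified by a drift $u$ and by factors $\alpha,\delta$ on the two rates. We use the corresponding fluxes $w=up$, $a=\alpha\mathcal A(p)$ and $s=\delta\mathcal D(p)p$. A *model* is a quadruple $(p,w,a,s)$ of integrable functions on $(0,T)\times\mathcal X$, with $p,a,s\ge0$, such that

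$$\partial_tp=\tfrac12\Delta p-\nabla\cdot w+a-s,\qquad p(0)=p_0,\quad p(T)=p_1, \tag{2}$$

when tested against smooth functions on $[0,T]\times\mathcal X$. Its cost is the control form of the relative entropy of [1],

$$J=\iint\mathcal L,\qquad \mathcal L=\frac{|w|^2}{2p}+\Psi\big(a\,|\,\mathcal A(p)\big)+\Psi\big(s\,|\,p\mathcal D(p)\big). \tag{3}$$

Here $\Psi(x|y)=x\log(x/y)-x+y$, and $\iint$ is the integral over $(0,T)\times\mathcal X$. Where a denominator vanishes, $\mathcal L$ is defined by lower semicontinuity. We write $J_T^*$ for the infimum of $J$ and call a minimizer a *bridge*. A model is *uniform* if $p$ does not depend on $x$.

To write the optimality conditions, set

$$H(c,z)=(z-1)\mathcal A(c)+(z^{-1}-1)c\mathcal D(c),\qquad \hat H(c,z)=H(c,c/z).$$

In our regime, the Schrödinger system of [1] reads

$$\partial_t\varphi+\tfrac12\Delta\varphi=-\varphi\,\partial_cH(p,\varphi),\qquad \partial_t\hat\varphi-\tfrac12\Delta\hat\varphi=\hat\varphi\,\partial_c\hat H(p,\hat\varphi), \tag{4}$$

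where $p=\varphi\hat\varphi$ matches the data. A smooth positive solution defines a model through $w=p\nabla\log\varphi$, $a=\varphi\mathcal A(p)$ and $s=\hat\varphi\mathcal D(p)$.

## Maximum entropy patterns

Our starting point is a second expression for the cost. Let $S(p)=\int_{\mathcal X}(p\log p-p)$.

**Proposition.** *A bridge exists for all data and all $T>0$. Every model of finite cost satisfies*

$$J=S(p_1)-S(p_0)+\iint\left(\frac{|w-\nabla p|^2}{2p}+s\log\frac{s}{\mathcal D(p)}-s+a\log\frac{a}{p\mathcal A(p)}-a+\mathcal A(p)+p\mathcal D(p)\right). \tag{5}$$

For pure diffusion this is the entropic time reversal of Föllmer [14]; see [15] for mean-field drifts. For $\mathcal A=\mathcal D$ it gives the temporal symmetry observed in [1]. In general, it shows that disappearance at rate $p\mathcal D(p)$ is priced, backward in time, like appearance at rate $\mathcal D(p)$. Losing one power of $p$ can reveal a convexity that is not visible in (3).

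**Theorem 1.**

*(a) Let $\mathcal A$ be constant, $\mathcal D$ concave and $c\mathcal D(c)$ strictly convex. Then, for all data and all $T$, the cost is convex on the set of models and the bridge is unique. Any smooth positive solution of (4) defines this bridge.*

*(b) Let $\mathcal A$ and $\mathcal D$ be affine with $\mathcal D'>0$, and let the data be constants $c_0\ne c_1$. Then the bridge is unique and uniform for all sufficiently small $T$.*

Patterns arise when the relevant rate increases quickly enough with the density. For constant data $c_0\ne c_1$, let $I$ be the interval between them. Put $\mathcal R=\mathcal A$ if $c_1>c_0$, and $\mathcal R=\mathcal D$ if $c_1<c_0$. Write $\bar p(t)=\int_{\mathcal X}p(t,x)\,dx$.

**Theorem 2.** *Suppose that some $f\in H_0^1(I)$ satisfies*

$$\int_I\frac{\mathcal R'}{\mathcal R}\,f^2\,dc>\|f\|_{L^2}\|f'\|_{L^2}. \tag{6}$$

*Then there are $\eta,T_0>0$ such that, for $T<T_0$, every bridge from $c_0$ to $c_1$ has $\|p-\bar p\|_{L^\infty}>\eta$. Its translates form a continuum of distinct bridges.*

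For $\mathcal R=c^n$, the quadratic form behind (6) is $\int(f'^2+\kappa^2f^2-2n\kappa f^2/c)\,dc$, where $\kappa$ is a rescaled squared wavenumber. This is the radial hydrogen problem with the density in the role of the radius. Its ground state for $n=\kappa=1$ is $f=ce^{-c}$, for which

$$\int_0^\infty\frac{f^2}{c}\,dc=\|f\|_{L^2}\|f'\|_{L^2}=\frac14 .$$

Given $n>1$, cutting off this function near $0$ and $\infty$ yields $f\in C_c^\infty(0,\infty)$ with $n\int f^2/c>\|f\|_{L^2}\|f'\|_{L^2}$. Both sides are invariant under dilations of $c$. Hence (6) holds on some interval whenever $c\mathcal R'/\mathcal R$ has a limit larger than one at $0$ or at $\infty$.

**Corollary.** *Let $\mathcal A$ be constant, and let $\mathcal D=rc^n$ or $\mathcal D=rc^n/(1+c^n)$, with $r,n>0$. In every dimension, the following are equivalent:*

1. *The bridge is unique for all data and all $T$.*
2. *All bridges between uniform data are uniform.*
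3. *$n\le1$.*

Indeed, 1 implies 2 by translation invariance, and 2 implies 3 by the preceding argument. For $n\le1$, both rates are concave and $c\mathcal D$ is strictly convex, so Theorem 1(a) gives 1. In the Hill case, strict convexity follows because $(c\mathcal D)'/r=1-(1+(1-n)y)/(1+y)^2$ is strictly increasing in $y=c^n$.

The perturbation used for Theorem 2 saves a bounded amount, whereas the cost itself diverges as $T\to0$. For steeper rates, spatial structure changes the leading term. Define

$$\gamma_-=\begin{cases}1,&k\le1+\frac2d,\\[2pt] \dfrac1{k-2/d},&k>1+\frac2d,\end{cases}\qquad \gamma_+=\begin{cases}1,&m\le1+\frac2d,\\[2pt] \dfrac{k+1-m}{k-2/d},&m>1+\frac2d.\end{cases}$$

**Theorem 3.** *Under (1), for all smooth positive data,*

$$\lim_{T\to0}\frac{J_T^*}{\log(1/T)}=\gamma_+\int_{\mathcal X}(p_1-p_0)_++\gamma_-\int_{\mathcal X}(p_0-p_1)_+. \tag{7}$$

*Suppose also that $k\ne1+2/d$. Put $y_*=0$ if $k<1+2/d$, and $y_*=\gamma_-$ otherwise. Then, for any choice of bridges and any $\eta>0$,*

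$$\liminf_{T\to0}\iint s\,\mathbf 1\big\{T^{-y_*+\eta}<1+p<T^{-y_*-\eta}\big\}\ \ge\ \int_{\mathcal X}(p_0-p_1)_+. \tag{8}$$

Thus, above the threshold, the whole observed loss is accounted for by degradation at densities far larger than any observed one.

The following heuristic explains $\gamma_-$. In time $T$, particles can be collected cheaply from a region of size $\sqrt T$. Compressing them to density $R$ costs $\log R$ per unit mass, and the resulting clump lasts for a time $TR^{-2/d}$. It degrades at no further leading cost if $R^k\cdot TR^{-2/d}=1$. The resulting price $\log(1/T)/(k-2/d)$ beats the price $\log(1/T)$ of degradation in place exactly when $k>1+2/d$. The main work is to show that no other strategy does better.

The number $1+2/d$ enters the proof through a Gagliardo–Nirenberg inequality, as it does in the gradient-flow theory of [16]. There it is an assumed bound on the reaction order, which in our notation is $k+1$. Here it is a sharp threshold for $k$.

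## Examples

Consider first a morphogen with uniform synthesis and self-enhanced degradation [17], $\mathcal D=d_0+d_1c$ with $d_0\ge0$ and $d_1>0$. Although the prior is nonlinear, Theorem 1(a) shows that any smooth positive solution of (4) is the unique global optimum. For the Fisher–KPP prior $\mathcal A=\mathcal D=rc$ used in [1], Theorem 1(b) excludes patterns between distinct uniform data at short times. More generally, take polynomial rates with nonnegative coefficients that satisfy (1) with $k\ge1$. Some pair of distinct uniform data then produces patterns at arbitrarily short times if and only if $k\ge2$.

Consider next cubic degradation, $\mathcal D=c^2$, as in the Allen–Cahn prior with $\mathcal A=c$. For $c_0>c_1$, take $f=\sin(\pi(c-c_1)/|I|)$. Then $\|f\|\|f'\|=\pi\|f\|^2/|I|$, while Jensen's inequality gives $\int f^2/c\ge2\|f\|^2/(c_0+c_1)$. Hence (6) holds if

$$\frac{c_0-c_1}{c_0+c_1}>\frac\pi4 .$$

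A sufficiently fast ninefold drop in a uniform density is therefore always explained by a pattern, even in one dimension.

For the same rate with $d=3$, Theorem 3 gives $\gamma_-=3/4$. Any fixed loss, however small, is then attributed to degradation at densities $T^{-3/4+o(1)}$. For Schlögl's model [18], where $m=k=2$, both weights equal $3/4$ in three dimensions.

## Conclusions

Maximum entropy inference can introduce spatial structure of its own. For constant synthesis and degradation rate $c^k$ with $k>0$, uniform data never give a pattern when $k\le1$, and some do when $k>1$. When $k>1+2/d$, concentration lowers the leading short-time cost of every loss.

This has two practical consequences. An algorithm that respects translations and starts from a uniform guess cannot find the bridge in the setting of Theorem 2. Moreover, above the second threshold, the inference depends on the rates at densities far outside the observed range, where a phenomenological prior may be unreliable.

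We have not determined the shape of the optimal pattern, or the density scale at $k=1+2/d$. Our results also leave open uniqueness for the Fisher–KPP prior with general data and horizons, and they do not cover finite reservoirs or several species.

## Appendix A. Existence and time reversal (proof of the Proposition)

We repeatedly use Fenchel's inequality

$$\Psi(x|y)\ge\lambda x-y(e^\lambda-1),\qquad\lambda\in\mathbb R. \tag{A1}$$

Constants $C$ may depend on the rates, the data, $d$ and an upper bound for $T$. Square brackets $[\,\cdot\,]_0^T$ denote the difference of endpoint values.

**A priori bound.** We claim that a model of finite cost has $\sqrt p\in L^2(0,T;H^1)$ and

$$\iint\left(\frac{|\nabla p|^2}{p}+p^{k+1}+(a+s)(1+|\log p|)\right)\le C(1+J). \tag{A2}$$

Apply (A1) with $\lambda=1$ to $a$ and with $\lambda=-1$ to $s$. Since $m<k+1$,

$$\mathcal L\ge a-s+(1-e^{-1})p\mathcal D(p)-(e-1)\mathcal A(p)\ge a-s+p^{k+1}/C-C.$$

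As $\iint(a-s)=\int(p_1-p_0)$, this bounds $\iint p^{k+1}$. Taking $\lambda=1$ for both fluxes then bounds $\iint(a+s)$, and hence $\sup_t\int p$. Taking $\lambda=(k+1-m)(\log p)_+$ for $a$ and $\lambda=(\log p)_-$ for $s$ gives

$$\iint\big(a(\log p)_++s(\log p)_-\big)\le C(1+J). \tag{A3}$$

For $0<\eta\le1<\Lambda$, define

$$\ell(c)=\log\frac{c+\eta}{1+c/\Lambda},\qquad F(c)=\int_1^c\ell .$$

Then $\ell$ is bounded and $0\le c\ell'(c)\le1$. For now take $\Lambda=1/\eta$. Then $\ell$ has the sign of $\log c$, satisfies $|\ell|\le|\log c|$, and tends to $\log c$ as $\eta\to0$.

Let a superscript $\epsilon$ denote mollification in space. The function $p^\epsilon$ is smooth in $x$ and absolutely continuous in $t$, so

$$\Big[\int F(p^\epsilon)\Big]_0^T=\iint\ell'(p^\epsilon)\nabla p^\epsilon\cdot\big(w^\epsilon-\tfrac12\nabla p^\epsilon\big)+\ell(p^\epsilon)(a^\epsilon-s^\epsilon).$$

By Cauchy–Schwarz, $\ell'(p^\epsilon)|w^\epsilon|^2\le(|w|^2/p)^\epsilon$. Use $\nabla p^\epsilon\cdot w^\epsilon\le\frac14|\nabla p^\epsilon|^2+|w^\epsilon|^2$ and let $\epsilon\to0$. With $Z(c)=\int_0^c\sqrt{\ell'}$, lower semicontinuity gives

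$$\iint\Big(\tfrac14|\nabla Z(p)|^2+s\,\ell(p)_++a\,\ell(p)_-\Big)\le C+2J+\iint\big(a\,\ell(p)_++s\,\ell(p)_-\big).$$

The right side is bounded by (A3). As $\eta\to0$ we have $Z(p)\to2\sqrt p$ in $L^2$. Lower semicontinuity and Fatou's lemma prove (A2).

**Chain rule.** Put $j=w-\frac12\nabla p$. For any $\eta,\Lambda$ as above and any smooth $\omega(x)$,

$$\Big[\int\omega F(p)\Big]_0^T=\iint\big(\omega\ell'(p)\nabla p+\ell(p)\nabla\omega\big)\cdot j+\omega\ell(p)(a-s). \tag{A4}$$

Indeed, this holds after mollification. The term $\ell'(p^\epsilon)\nabla p^\epsilon\cdot j^\epsilon$ is dominated by $C\big((|\nabla p|^2+|w|^2)/p\big)^\epsilon$, which converges in $L^1$. The other terms converge because $\ell$ is bounded and continuous.

Take $\omega=1$ and $\Lambda=1/\eta$, and let $\eta\to0$ using (A2):

$$S(p_1)-S(p_0)=\iint\left(\frac{|w|^2-|w-\nabla p|^2}{2p}+(a-s)\log p\right).$$

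Substitution into (3) yields (5).

**Existence.** Linear interpolation of the data has finite cost if we take $w=\frac12\nabla p$, $a=(\partial_tp)_+$ and $s=(\partial_tp)_-$. Along a minimizing sequence, (A2) bounds $p$ in $L^1(0,T;W^{1,1})$, and (2) bounds $\partial_tp$ in $L^1(0,T;H^{-d-2})$. These two bounds imply relative compactness in $L^1$ [19, Corollary 4].

The fluxes are uniformly integrable. For $w$, use $\iint_B|w|\le(2J\iint_Bp)^{1/2}$ on measurable sets $B$. For $a$, use (A2) and

$$a(\log a)_+\le\Psi(a|\mathcal A(p))+Ca(1+|\log p|),$$

and argue in the same way for $s$. Along a subsequence, $p$ therefore converges strongly and the fluxes weakly in $L^1$, and the limit satisfies (2).

By Ioffe's theorem [20], the integral of a nonnegative lower semicontinuous function that is convex in the weakly convergent variables is lower semicontinuous under such convergence. The limit is thus a bridge. ∎

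## Appendix B. Hidden convexity (proof of Theorem 1)

**Verification.** Let $(\varphi,\hat\varphi)$ be a smooth positive solution of (4), with $p=\varphi\hat\varphi$. Let $(q,w,a,s)$ be any model of finite cost with the same data.

Test (2) with $\phi=\log\varphi$. In (3), use $|w|^2/2q\ge w\cdot\nabla\phi-\frac12q|\nabla\phi|^2$, and use (A1) with $\lambda=\phi$ for $a$ and $\lambda=-\phi$ for $s$. By (4),

$$J\ge\Big[\int q\log\varphi\Big]_0^T+\iint\big(q\,\partial_cH(p,\varphi)-H(q,\varphi)\big).$$

Now do the same in (5), with $\phi=\log\hat\varphi$, the flux $\nabla q-w$ in place of $w$, and the roles of $a$ and $s$ exchanged. This gives

$$J\ge\Big[S(q)-\int q\log\hat\varphi\Big]_0^T+\iint\big(q\,\partial_c\hat H(p,\hat\varphi)-\hat H(q,\hat\varphi)\big).$$

The brackets depend only on the data. Both inequalities are equalities for the model defined by $(\varphi,\hat\varphi)$.

Suppose that $H(\cdot,\varphi(t,x))$ is strictly concave for all $(t,x)$, or that $\hat H(\cdot,\hat\varphi(t,x))$ is. The corresponding integrand is then minimal only at $q=p$. For fixed density, (3) is strictly convex in the fluxes. Hence $(\varphi,\hat\varphi)$ defines the unique bridge.

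**Part (a).** We first check that a convex combination of two models of finite cost has finite cost. The first two terms of $\mathcal L$ are convex. For the third, let the weights be $\theta,1-\theta\in(0,1)$, and let $Y$ be the corresponding combination of the two values of $p\mathcal D(p)$. The hypotheses give

$$\min(\theta,1-\theta)\,Y\le p\mathcal D(p)\le Y$$

for the combined density. Thus $\Psi(s|p\mathcal D(p))\le\Psi(s|Y)+C_\theta s$, which is integrable by convexity of $\Psi$.

We may therefore use (5). The function $x\log(x/y)$ is jointly convex and nonincreasing in $y$, so every term of the integrand in (5) is convex. The last term is strictly convex in $p$. Hence all bridges share their density, and then also their fluxes. Finally,

$$\hat H(c,z)=(c/z-1)\mathcal A+z\mathcal D(c)-c\mathcal D(c)$$

is strictly concave in $c$, so verification applies.

**Part (b).** For $E>0$ and $c\in\bar I$, the equation $H(c,z)=E$ has two simple roots $0<z_-<1<z_+$, with $\pm\partial_zH(c,z_\pm)>0$. As $E\to\infty$, we have $z_-\to0$ and $|z_\pm\partial_zH(c,z_\pm)|\to\infty$, uniformly on $\bar I$.

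Choose $z=z_+$ if $c_1>c_0$ and $z=z_-$ otherwise, and solve $\dot c=z\,\partial_zH(c,z)$ from $c_0$. The time needed to reach $c_1$ is continuous in $E$ and tends to zero. Every small $T$ is therefore attained with a large $E$.

Put $\varphi=z(c(t))$ and $\hat\varphi=c/\varphi$. Differentiating $H(c,\varphi)=E$ gives $\dot\varphi=-\varphi\,\partial_cH$. Together with the equation for $c$, this yields (4). For affine rates,

$$\partial_c^2H(c,\varphi)=2\mathcal D'(\varphi^{-1}-1),\qquad \partial_c^2\hat H(c,\hat\varphi)=2(\mathcal A'/\hat\varphi-\mathcal D').$$

The first is negative if $c_1>c_0$. The second is negative for large $E$ if $c_1<c_0$. Verification completes the proof. ∎

## Appendix C. Symmetry breaking (proof of Theorem 2)

Let $v=|I|/T$. Put $B(c)=\mathcal A(c)$ if $c_1>c_0$, and $B(c)=c\mathcal D(c)$ otherwise. Define

$$J_0=\int_I\log\frac{v}{B(c)}\,dc-|I|.$$

**Nearly uniform models.** Fix a continuous cutoff $0\le\xi\le1$, compactly supported in $(0,\infty)$ and equal to one on $I$. Set $\lambda=\xi\log(1+v/B)\ge0$. If $\|p-\bar p\|_\infty\le\eta$ and $\eta$ is small, then

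$$B(p)\big(e^{\lambda(\bar p)}-1\big)\le v(1+C\eta).$$

Apply (A1) with $\lambda(\bar p)$, to $a$ if $c_1>c_0$ and to $s$ otherwise. This gives $\mathcal L\ge\pm\lambda(\bar p)(a-s)-v(1+C\eta)$, where $\pm$ is the sign of $c_1-c_0$. Since $d\bar p/dt=\int(a-s)$, integration yields

$$J\ge\int_I\lambda\,dc-|I|(1+C\eta)\ge J_0-C\eta, \tag{C1}$$

with $C$ independent of $T$.

**A patterned model.** By density, we may take $f\in C_c^\infty(I)$ in (6). Let $\kappa=\|f'\|/\|f\|$. Choose positive integers $N=N(T)$ such that $\kappa_T=2\pi^2N^2/v\to\kappa$. Let $c(t)$ interpolate the data linearly, and set

$$p=c+\epsilon f(c)\cos(2\pi Nx_1),\qquad q=1+\epsilon\big(f'(c)+\kappa_Tf(c)\big)\cos(2\pi Nx_1).$$

Both functions are positive for small $\epsilon$, uniformly in small $T$. If $c_1>c_0$, take $(w,a,s)=(0,vq,0)$. If $c_1<c_0$, take $(w,a,s)=(\nabla p,0,vq)$. In both cases (2) holds.

Evaluate the cost by (3) in the first case. In the second, use (5) and $S(c_1)-S(c_0)=-\int_I\log c\,dc$. The result is

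$$J=J_0+K(\epsilon,\kappa_T)-K(0,\kappa_T)+O(T),\qquad K(\epsilon,\kappa_T)=\int_I\int_{\mathcal X}q\log\frac q{\mathcal R(p)}\,dx\,dc .$$

The function $K$ is smooth and depends on $N$ only through $\kappa_T$. Write $r=\log\mathcal R$ and $g=f'+\kappa f$. Taylor expansion and integration by parts give

$$\begin{aligned}K(\epsilon,\kappa)-K(0,\kappa)&=\frac{\epsilon^2}4\int_I\big(g^2-2r'fg-r''f^2\big)+o(\epsilon^2)\\&=\frac{\epsilon^2}4\int_I\big(f'^2+\kappa^2f^2-2\kappa r'f^2\big)+o(\epsilon^2)\\&=\frac{\epsilon^2\kappa}2\Big(\|f\|\|f'\|-\int_Ir'f^2\Big)+o(\epsilon^2).\end{aligned}$$

By (6), this is negative for a small fixed $\epsilon$. Hence $J_T^*\le J_0-\delta_0$ for some $\delta_0>0$ and all small $T$. Choosing $\eta$ with $C\eta<\delta_0$ in (C1) proves the theorem. ∎

## Appendix D. Short-time limit (proof of Theorem 3)

Write $L=\log(1/T)$ and $\beta=(k-2/d)_+$.

### Upper bound

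**Interpolation.** Suppose that $q_0,q_1$ take values in a fixed compact subset of $(0,\infty)$ and have gradients of size $O(T^{-1/2})$. Interpolate linearly over a time comparable to $T$, with the fluxes used in the existence proof. The kinetic cost is $O(1)$, and the total cost is

$$L\|q_1-q_0\|_{L^1}+O(1). \tag{D1}$$

**Clumps.** Assume $\beta>0$, and fix smooth positive functions $b,g$. We show that, in time $T$,

- one can pass from $b+g$ to $b$ at cost at most $\beta^{-1}L\int g+o(L)$;
- if $m\ge1$, one can pass from $b$ to $b+g$ at cost at most $(k+1-m)\beta^{-1}L\int g+o(L)$.

Set

$$N=\big\lceil\sqrt{L/T}\big\rceil,\qquad R=N^{2/\beta},\qquad\tau_0=R^{-k},\qquad\tau_1=T/2.$$

Then $(N^2\tau_0)^{-d/2}=R$ and $\tau_0=o(T)$. Both $\log R$ and $\frac d2\log(\tau_1/\tau_0)$ equal $L/\beta+o(L)$. With $G_\tau$ the Gaussian density of covariance $\tau\,\mathrm{Id}$, define the periodic function

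$$\rho_\tau(x)=N^{-d}\sum_{z\in N^{-1}\mathbb Z^d}g(z)G_\tau(x-z).$$

It solves $\partial_\tau\rho=\frac12\Delta\rho$ and has mass $M\to\int g$. Moreover,

$$\|\rho_\tau\|_\infty\le C\big(1+R(\tau_0/\tau)^{d/2}\big),\qquad\int\frac{|\nabla\rho_\tau|^2}{\rho_\tau}\le\frac{dM}\tau,\qquad\int\rho_{\tau_0}\log\rho_{\tau_0}\ge M\log R-C. \tag{D2}$$

The first bound compares the sum with an integral. The second is subadditivity of Fisher information. For the third, integrate each summand against $\log\rho_{\tau_0}$, and bound $\rho_{\tau_0}$ below by that summand.

Since $\tau_1\to0$ and $N^2\tau_1\to\infty$, we also have $\rho_{\tau_1}\to g$ uniformly. Heat smoothing from time $\tau_1/2$ gives $\|\nabla\rho_{\tau_1}\|_\infty\le CT^{-1/2}$.

We pass from $b+g$ to $b$ in three stages.

(i) Interpolate from $b+g$ to $b+\rho_{\tau_1}$ in time $T/2$. By (D1), this costs $o(L)$.

(ii) Let $p=b+\rho_\tau$, with $\tau$ decreasing at unit speed from $\tau_1$ to $\tau_0$. Take $w=\nabla\rho_\tau+\frac12\nabla b$ and $a=s=0$. By (D2), the kinetic cost is at most

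$$\tfrac{dM}2\log(\tau_1/\tau_0)+o(1)=ML/\beta+o(L).$$

Because $kd/2>1$, the reaction cost is

$$\iint\big(\mathcal A(p)+p\mathcal D(p)\big)\le C\int_{\tau_0}^{\tau_1}(1+\|\rho_\tau\|_\infty)^k\,d\tau\le C(T+R^k\tau_0)=O(1).$$

(iii) Write $\rho=\rho_{\tau_0}$. Let $p=b+\theta\rho$, with $\theta$ decreasing linearly from $1$ to $0$ in time $\tau_0$. Take $w=\frac12\nabla p$, $a=0$ and $s=R^k\rho$. By (D2), both the kinetic cost and $\iint(\mathcal A+p\mathcal D)$ are $O(1)$. Since $p\ge\min b$, we have $p\mathcal D(p)\ge(\theta\rho)^{k+1}/C$. Therefore

$$\iint s\log\frac s{p\mathcal D(p)}\le\int\rho\log(R^k\rho^{-k})+C\le C.$$

This proves the first claim.

For the second, traverse the same densities backward. Stage (i) again costs $o(L)$. Stage (ii) now uses $w=\frac12\nabla b$ and costs $O(1)$. Stage (iii) uses $a=R^k\rho$ and $s=0$. Since $\mathcal A(p)\ge(\theta\rho)^m/C$ and $m\ge1$, its cost is at most

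$$\int\rho\log(R^k\rho^{1-m})+C\le(k+1-m)M\log R+C.$$

**General data.** Choose a smooth $p_*>\max(p_0,p_1)$. Pass from $p_0$ to $p_*$ and then to $p_1$, each in time $T/2$. Use clumps for the gain if $m>1+2/d$, which implies $\beta>0$. Use them for the loss if $\beta>1$. Otherwise use (D1). This gives

$$\limsup_{T\to0} J_T^*/L\le\gamma_+\int(p_*-p_0)+\gamma_-\int(p_*-p_1).$$

Letting $p_*\to\max(p_0,p_1)$ uniformly proves the upper bound in (7).

### Lower bound

Take any family of bridges. Since $J\le CL$, Appendix A gives

$$\sup_t\int p+\iint\left(\frac{|\nabla p|^2+|j|^2}p+p^{k+1}+a+s\right)\le CL,\qquad\iint|j|\le CL\sqrt T,$$

where the second bound follows from the first by Cauchy–Schwarz.

**Step 1: discarding crowded cells.** Define $h$ by $h^{-1}=\lfloor T^{-1/2}L^{-3}\rfloor$. Then

$$h^2\le CTL^6,\qquad h^{-1}\iint|j|\le CL^{-2}. \tag{D3}$$

Take a smooth partition of unity $\{\zeta_i\}$ with $|\nabla\zeta_i|\le C/h$, supported in cubes $Q_i$ of side $2h$ centered on the grid of mesh $h$. Let $M_i=\operatorname{ess\,sup}_t\int_{Q_i}p$. Test (2) with cutoffs that equal one on $Q_i$, have gradients $O(1/h)$ and have bounded overlap. This yields

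$$\sum_iM_i\le C\Big(\int p_0+\iint a+h^{-1}\iint|j|\Big)\le CL.$$

Call $i$ good if $M_i\le L^2h^d$, and let $\zeta$ be the sum of the good $\zeta_i$. At most $C/(Lh^d)$ indices are not good. Hence $\int(1-\zeta)\le C/L$, and also $|\nabla\zeta|\le C/h$.

The Gagliardo–Nirenberg inequality [21], applied to $\sqrt p$ and scaled to $Q_i$, states that

$$\int_{Q_i}p^{1+2/d}\le C\Big(\int_{Q_i}p\Big)^{2/d}\int_{Q_i}\Big(\frac{|\nabla p|^2}p+\frac p{h^2}\Big).$$

Summing over good indices and integrating in time, we obtain

$$\iint\zeta(1+p)^{1+2/d}\le CT+CL^{4/d}(h^2L+TL)\le CTL^{11}. \tag{D4}$$

Fix a smooth $\chi:\mathcal X\to[0,1]$, independent of $T$, and write $\langle f\rangle=\iint\chi\zeta f$. Testing (2) with $\chi\zeta$ and using (D3) gives

$$\langle a-s\rangle=\int\chi(p_1-p_0)+o(1). \tag{D5}$$

**Step 2: appearance.** We have

$$T^{-\gamma_+}\mathcal A(p)\le C\big(T^{-1}(1+p)^{1+2/d}+(1+p)^{k+1}\big).$$

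This is immediate if $m\le1+2/d$. Otherwise it is the weighted arithmetic-geometric mean inequality, since $m=\gamma_+(1+2/d)+(1-\gamma_+)(k+1)$. By (D4), it follows that $\langle\mathcal A(p)\rangle\le CT^{\gamma_+}L^{11}$.

Put $\theta=1-L^{-1/2}$, so that $T^{1-\theta}=e^{-\sqrt L}$. Inequality (A1) with $\lambda=\theta\gamma_+L$ gives

$$\langle\Psi(a|\mathcal A(p))\rangle\ge\theta\gamma_+L\langle a\rangle-o(1).$$

Thus $\langle a\rangle=O(1)$, and $\langle s\rangle=O(1)$ by (D5). Consequently,

$$L^{-1}\langle\Psi(a|\mathcal A(p))\rangle\ge\gamma_+\langle a\rangle-o(1)\ge\gamma_+\int\chi(p_1-p_0)-o(1). \tag{D6}$$

**Step 3: disappearance.** Let $y=L^{-1}\log(1+p)$ and $\lambda=L(\theta-\beta y)_+$. Since $k+1\le1+2/d+\beta$,

$$p\mathcal D(p)(e^\lambda-1)\le CT^{-\theta}(1+p)^{1+2/d}.$$

By (A1) and (D4),

$$L^{-1}\langle\Psi(s|p\mathcal D(p))\rangle\ge\langle s(1-\beta y)_+\rangle-o(1). \tag{D7}$$

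**Step 4: compression.** Put $Y=\gamma_-+\gamma_+$. Use (A4) with $\omega=\chi\zeta$, $\eta=1$ and $\Lambda=T^{-Y}$. For this choice,

$$|\ell(p)-L\min(y,Y)|\le\log2 .$$

The endpoint terms are $O(1)$, because $0\le\ell(c)\le\log(1+c)$. The term containing $\nabla\omega$ is $O(1/L)$ by (D3). Since $0\le p\ell'(p)\le1$,

$$\ell'(p)\nabla p\cdot j\le\tfrac12\ell'(p)|w|^2\le\frac{|w|^2}{2p}.$$

It follows that

$$L^{-1}\Big\langle\frac{|w|^2}{2p}\Big\rangle\ge\langle s\min(y,Y)\rangle-Y\langle a\rangle-o(1). \tag{D8}$$

**Step 5: conclusion.** Define

$$\Pi(y)=\min(y,Y)+(1-\beta y)_+,\qquad y\ge0.$$

The minimum of this piecewise linear function is $\gamma_-$. If $\beta\ne1$, then $\Pi-\gamma_-\ge c_\eta>0$ on $\{|y-y_*|\ge\eta\}$ for every $\eta>0$.

Add the first inequality in (D6) to (D7) and (D8), and use (D5):

$$L^{-1}\langle\mathcal L\rangle\ge\gamma_-\int\chi(p_0-p_1)+\big\langle s(\Pi(y)-\gamma_-)\big\rangle-o(1).$$

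Now add (D6) with $1-\chi$ in place of $\chi$. Since $\zeta\le1$ and all terms of $\mathcal L$ are nonnegative,

$$\frac{J_T^*}L\ge\gamma_-\int\chi(p_0-p_1)+\gamma_+\int(1-\chi)(p_1-p_0)+\big\langle s(\Pi(y)-\gamma_-)\big\rangle-o(1). \tag{D9}$$

Given $\epsilon>0$, choose $\chi$ with $\int|\chi-\mathbf 1_{\{p_0>p_1\}}|\,|p_0-p_1|\le\epsilon$. The first two terms of (D9) are then within $2\epsilon$ of the right side of (7), and the third is nonnegative. This proves (7).

Finally, let $\beta\ne1$. Comparing (D9) with the upper bound gives

$$\limsup_{T\to0}\big\langle s\,\mathbf 1_{\{|y-y_*|\ge\eta\}}\big\rangle\le2\epsilon/c_\eta .$$

By (D5), $\liminf\langle s\rangle\ge\int(p_0-p_1)_+-\epsilon$. Subtracting, using $\chi\zeta\le1$ and letting $\epsilon\to0$ proves (8). ∎
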